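# The Limit Law of the Multipliers in Adaptive Stochastic ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive stochastic ADMM shortens its primal steps through a growing proximal matrix, but updates its Lagrange multiplier with a fixed step. Its known guarantees concern averaged primal iterates. They leave open what the multiplier does, and whether the choice of a diagonal or a full proximal matrix affects it.

We answer both questions for smooth, strongly convex expected losses with polyhedral regularizers, under strict complementarity and nondegenerate noise. Whenever the regularization term is nondifferentiable at the solution, the multiplier almost surely fails to converge. It has a limit law, given by an Ornstein–Uhlenbeck process reflected in an explicit convex set. For the lasso, diagonal adaptation generically makes the multipliers independent, however correlated the data are. Full matrix adaptation can reduce the limiting mean square error of the multiplier and of the last iterate by a factor of the order of the dimension, even when the two proximal matrices are almost equal.

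## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) goes back to [1, 2]. With exact updates, its multipliers converge whenever the Lagrangian has a saddle point and the subproblems are solvable [3]. Online and stochastic versions process one example per iteration [4, 5, 6]. Zhao, Yang, Zhang and Li [7] equipped stochastic ADMM with the diagonal and full proximal matrices of AdaGrad [8]. For the resulting method, Ada-SADMM, they bounded the objective error and constraint violation of averaged iterates.

In Ada-SADMM the primal step decays like $t^{-1/2}$ while the dual step stays constant. The finer asymptotic results that we know of concern other regimes. The diffusion approximations in [9, 10] send the penalty to infinity and use a smooth regularizer. Recent last-iterate results for stochastic primal–dual methods use growing batches [11, 12]. The central limit theorems of [13, 14] give Gaussian limits for dual averaging and forward–backward methods. None of these describes the multiplier of Ada-SADMM.

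**Our contribution.** We find the joint limit law of the multiplier and the rescaled last iterate, for any constraint matrix and any finite polyhedral regularizer. Near the solution these two variables rotate into each other, at frequencies set by the proximal matrix. In the limit they are confined to the states whose *entire orbit* respects the subdifferential of the regularizer. This set depends on the eigenvectors of the proximal matrix and on rational relations among the frequencies. It separates diagonal from full adaptation in a way that the bounds of [7] do not detect.

Several ingredients are borrowed. The energy inequality is a variant of those in [5, 7], and the summation argument in Lemma 2 is that of Polyak and Juditsky [15]. Averaging over fast rotations without reflection is classical [16, 17]. The one-dimensional dynamics is a discrete elasto-plastic oscillator; see [18] for its stochastic theory. Our oscillation estimate for reflected paths follows Tanaka [19].

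**Organization.** Section 2 proves the limit theorem and applies it to the two adaptive rules. Section 3 compares the methods on an explicit problem. Section 4 concludes.

## 2 The Multipliers of Adaptive Stochastic ADMM

### 2.1 Problem Formulation

We use the splitting of the graph-guided SVM in [7]:
$$\min_{w\in\mathcal W,\,v}\ \ell(w)+\varphi(v)\quad\text{s.t.}\quad Aw-v=0,\qquad \ell(w)=\mathbb E_\xi\,\ell(w,\xi).$$
Let $(w_*,v_*)$ be the solution. We assume the following throughout.

- **(A1)** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with $w_*$ in its interior. On $\mathcal W$, the function $\ell$ is differentiable and strongly convex. The stochastic subgradients $\ell'(w,\xi)$ are uniformly bounded, with mean $\nabla\ell(w)$ and uniformly positive definite covariance $\Sigma(w)$.
- **(A2)** The maps $\nabla\ell$ and $\Sigma(\cdot)$ are $C^2$ near $w_*$.
- **(A3)** The function $\varphi$ is a maximum of finitely many affine functions. There is a $\theta_*$ with $A^\top\theta_*=\nabla\ell(w_*)$ and $-\theta_*$ in the relative interior of $\partial\varphi(v_*)$.

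Individual losses may be nonsmooth, as with a hinge loss and smoothly distributed features. The optimal multiplier need not be unique, so graphs with cycles are allowed.

Write $\Sigma=\Sigma(w_*)$, $\Lambda=\nabla^2\ell(w_*)$ and $G_*=\Sigma+\nabla\ell(w_*)\nabla\ell(w_*)^\top$. Set
$$Q=\theta_*+\partial\varphi(v_*),\qquad S=\operatorname{span}Q,$$
and let $P$ be the orthogonal projection onto $S$. The polytope $Q$ is a neighborhood of $0$ in $S$. We write $\|w\|_H^2=w^\top Hw$, and use $c,C$ for positive constants that may change between lines. Constants in almost sure $O(\cdot)$ bounds may be random.

### 2.2 Algorithm

Fix $\eta,\beta,a>0$ and a starting point with $w_1\in\mathcal W$. Given i.i.d. samples $\xi_t$ and $g_t=\ell'(w_t,\xi_t)$, Algorithm 1 of [7] performs
$$\begin{aligned}
w_{t+1}&=\arg\min_{w\in\mathcal W}\ \langle g_t-A^\top\theta_t,w\rangle+\tfrac\beta2\|Aw-v_t\|^2+\tfrac1{2\eta}\|w-w_t\|_{H_t}^2,\\
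v_{t+1}&=\arg\min_v\ \varphi(v)+\langle\theta_t,v\rangle+\tfrac\beta2\|Aw_{t+1}-v\|^2,\\
\theta_{t+1}&=\theta_t-\beta(Aw_{t+1}-v_{t+1}).
\end{aligned}$$
Let $G_t=\sum_{j\le t}g_jg_j^\top$. We treat three proximal rules together. Lemma 2 shows that $H_t/\sqrt t$ tends to the matrix $H$ listed below.

| Rule | $H_t$ | $H$ |
|---|---|---|
| Fixed shape (SADMM if $H=I$) | $\sqrt t\,H$ | any $H\succ0$ |
| Ada-SADMM$_{diag}$ | $aI+\operatorname{diag}(G_t)^{1/2}$ | $\operatorname{diag}(G_*)^{1/2}$ |
| Ada-SADMM$_{full}$ | $aI+G_t^{1/2}$ | $G_*^{1/2}$ |

### 2.3 Analysis

Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, and define
$$e_t=w_t-w_*,\quad \mu_t=\theta_*-\theta_t,\quad \psi_t=\beta(v_t-v_*),\quad \delta_t=g_t-\nabla\ell(w_t).$$
Put $p_t=\mu_t+\psi_t$ and $n_t=P\psi_t$. The last two updates say that
$$p_{t+1}=\mu_t+\beta Ae_{t+1},\qquad \mu_{t+1}\in\theta_*+\partial\varphi(v_{t+1}).\tag{1}$$
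In particular $\mu_t$ and $p_t$ are bounded. Monotonicity of $\partial\varphi$ gives $\langle\psi_t,\mu_t\rangle\ge0$ for $t\ge2$. The first lemma finds the scale of $e_t$.

**Lemma 1.** *Let $V_t=\eta^{-1}\|e_t\|_{H_{t-1}}^2+\beta^{-1}\|p_t\|^2$. For $t\ge2$ there are events $E_t\in\mathcal F_{t-1}$, with $\mathbb P(E_t^c)\le Ce^{-ct}$, on which*
$$V_{t+1}+\tfrac2\beta\langle\psi_t,\mu_t\rangle\le V_t-c\|e_t\|^2-2\langle\delta_t,e_t\rangle+Ct^{-1/2}.\tag{2}$$
*All moments of $V_t$ and $t^{1/4}e_t$ are bounded in $t$, and $\|e_t\|=O(t^{-1/5})$ almost surely.*

*Proof.* Take $E_t=\{G_{t-1}\succeq ctI\}$ with $c$ small. The probability bound follows from (A1) and Azuma's inequality applied to each entry. Always $H_t\preceq C\sqrt t\,I$. The matrix square root is $Ct^{-1/2}$-Lipschitz on matrices $\succeq ctI$, so on $E_t$,
$$H_t\succeq H_{t-1}\succeq c\sqrt t\,I,\qquad \|H_t-H_{t-1}\|\le Ct^{-1/2}.\tag{3}$$

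Put $\tilde g_t=g_t-\nabla\ell(w_*)$. Testing the optimality of $w_{t+1}$ at $w_*$ and using (1) gives
$$\langle\tilde g_t,e_{t+1}\rangle+\tfrac1\eta\langle H_t(e_{t+1}-e_t),e_{t+1}\rangle+\tfrac1\beta\langle p_{t+1}-\psi_t,p_{t+1}-\mu_t\rangle\le0.$$
Twice the last inner product equals
$$\|p_{t+1}\|^2-\|p_t\|^2+\|p_{t+1}-p_t\|^2+2\langle\psi_t,\mu_t\rangle.$$
Young's inequality for $\langle\tilde g_t,e_{t+1}-e_t\rangle$ then yields
$$V_{t+1}+\tfrac2\beta\langle\psi_t,\mu_t\rangle\le V_t-2\langle\tilde g_t,e_t\rangle+\eta\|\tilde g_t\|_{H_t^{-1}}^2+\tfrac1\eta\|e_t\|_{H_t-H_{t-1}}^2.$$
Strong convexity and (3) give (2).

Write the right side of (2) as $V_t+X_t$. We always have $V_t\le C(1+\sqrt t\|e_t\|^2)$. Hence, on $E_t$,
$$\mathbb E[X_t\mid\mathcal F_{t-1}]\le(C-cV_t)t^{-1/2},\qquad |X_t|\le Ct^{-1/4}(1+V_t)^{1/2}.$$
Fix an integer $k\ge1$. Expand $(V_t+X_t)^k$ on $E_t$, and use $V_{t+1}\le C\sqrt t$ elsewhere. For large $t$ this gives
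$$\mathbb EV_{t+1}^k\le(1-ct^{-1/2})\,\mathbb EV_t^k+C_kt^{-1/2}.$$
So the moments of $V_t$ are bounded. By (3) and the bound on $\mathbb P(E_t^c)$, so are those of $t^{1/4}e_t$. Markov's inequality and Borel–Cantelli give the almost sure rate. ∎

The rotation is faster than the diffusion by a factor $t^{1/4}$. We therefore need to know the adaptive matrix to relative accuracy $o(t^{-1/4})$.

**Lemma 2.** *Almost surely, for all large $t$,*
$$\mu_t\in Q,\qquad \langle n_t,\mu_t-\mu\rangle\ge0\ \ (\mu\in Q),\qquad \langle\psi_t,\mu_t\rangle\ge c\|n_t\|.\tag{4}$$
*Let $\bar e_T$ and $\bar\mu_T$ be the averages over $t\le T$. Then $\bar e_T$, $A^\top\bar\mu_T$ and $T^{-1/2}H_T-H$ are $O(T^{-2/5})$ almost surely.*

*Proof.* By (1), $\mu_{t+1}=\mathcal R(\mu_t+\beta Ae_{t+1})$ for a proximal map $\mathcal R$ with $\mathcal R(0)=0$. Firm nonexpansiveness gives $\|\mathcal R^{j+1}\mu-\mathcal R^j\mu\|\le\|\mu\|/\sqrt{j+1}$. Since $e_t\to0$, we have $\mu_{t+j}=\mathcal R^j\mu_t+o(1)$ for each fixed $j$. Thus $\mu_{t+1}-\mu_t\to0$, and (1) gives $v_t\to v_*$.

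For $v$ near $v_*$, the set $\partial\varphi(v)$ is the face of $\partial\varphi(v_*)$ that maximizes $\langle\cdot,v-v_*\rangle$. This proves the first two parts of (4). The third follows because $Q$ contains a ball of $S$ about $0$.

A martingale with bounded increments is $O(T^{3/5})$ almost surely. Summing (2) therefore gives $\sum_{t\le T}\|n_t\|=O(T^{3/5})$. Summing (1) then gives $PA\bar e_T=O(T^{-2/5})$.

Eventually $w_{t+1}$ is interior to $\mathcal W$, and its optimality condition reads
$$(H_t/\eta+\beta A^\top A)(e_{t+1}-e_t)=-\delta_t-\Lambda e_t-A^\top(2\mu_t-\mu_{t-1})+O(t^{-2/5}).\tag{5}$$
By (3) and summation by parts, the left sides sum to $O(\sqrt T)$. Hence
$$\Lambda\bar e_T+A^\top P\bar\mu_T=O(T^{-2/5}).$$
Write $\bar e_T=e'+O(T^{-2/5})$ with $PAe'=0$, and take the inner product with $e'$. Since $\Lambda\succ0$, we get $e'=O(T^{-2/5})$. The bounds on $\bar e_T$ and $A^\top\bar\mu_T$ follow.

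Finally, expand $\mathbb E[g_tg_t^\top\mid\mathcal F_{t-1}]$ about $w_*$. The linear terms average to $O(\|\bar e_T\|)$, and the remainders average to $O(T^{-2/5})$. So $G_T/T=G_*+O(T^{-2/5})$. Taking square roots finishes the proof. ∎

We can now describe the limit. On $\mathbb R^d\times S$, consider the rescaled state
$$z_t=(x_t,P\mu_t),\qquad x_t=\sqrt{\beta/\eta}\;t^{1/4}H^{1/2}e_t.$$
Let $M=PAH^{-1/2}:\mathbb R^d\to S$ and $L=\beta^{-1}H^{-1/2}\Lambda H^{-1/2}$. Set
$$J=\begin{pmatrix}0&-M^\top\\M&0\end{pmatrix},\quad
\Gamma_0=\begin{pmatrix}L+\frac12M^\top M&0\\0&\frac12MM^\top\end{pmatrix},\quad
N_0=\begin{pmatrix}H^{-1/2}\Sigma H^{-1/2}&0\\0&0\end{pmatrix}.$$
The matrices $e^{uJ}$ are rotations. For a matrix $X$, define its average
$$\overline X=\lim_{U\to\infty}\frac1U\int_0^Ue^{-uJ}Xe^{uJ}\,du.$$
Put $\Gamma=\overline{\Gamma_0}$, $N=\overline{N_0}$ and
$$K=\{z:\ e^{uJ}z\in\mathbb R^d\times Q\ \text{ for all }u\in\mathbb R\}.$$
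The set $K$ is a closed convex neighborhood of $0$.

For a continuous input $b$ with $b(0)=0$, consider the reflected equation
$$y(s)=y(0)-\int_0^s\Gamma y(s')\,ds'+b(s)-k(s),\qquad y(s)\in K.\tag{6}$$
Here $k$ is continuous and of locally bounded variation, and $\int\langle y-\zeta,dk\rangle\ge0$ on every interval for every $\zeta\in K$. Equivalently, $dk$ points along an outward normal of $K$ at $y$.

Every such input and every $y(0)\in K$ give a unique solution. This is the Skorokhod problem for a maximal monotone operator whose domain has nonempty interior [19, 20], here $\Gamma$ plus the normal cone of $K$. Let $y^\zeta$ be the solution started at $\zeta$ with $b=N^{1/2}B$, where $B$ is a standard Brownian motion.

Let $\Pi$ be the orthogonal projection onto $\mathbb R^d\times\operatorname{range}M$. It removes only the directions in which the optimal multiplier is not unique.

**Lemma 3.** *The process has a stationary law. If $\pi$ is its image under $\Pi$, then $\Pi y^\zeta(s)$ converges in law to $\pi$ for every $\zeta\in K$. For every $R<\infty$, as $s\to\infty$,*
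$$\sup_{\zeta\in K,\ \|\zeta\|\le R}\|\Pi(y^\zeta(s)-y^0(s))\|\to0\quad\text{in probability}.\tag{7}$$

*Proof.* We have $\Gamma_0\succeq c\Pi$, and $\Pi$ commutes with $J$, so $\Gamma\succeq c\Pi$. Two solutions with the same input therefore satisfy
$$\|y(s)-y'(s)\|^2+2c\int_0^s\|\Pi(y-y')\|^2\le\|y(0)-y'(0)\|^2.\tag{8}$$
The component $(I-\Pi)y$ is bounded because $Q$ is. Itô's formula for $\|y\|^2$ thus gives $\sup_s\mathbb E\|y(s)\|^2<\infty$. The process is Feller by (8), so the Krylov–Bogoliubov argument gives a stationary law with finite second moment.

Itô's formula for the squared distance to $y(s)\in K$ gives $\mathbb E\|y(s+h)-y(s)\|^2\le Ch$. Hence $\mathbb E\|\Pi(y(s)-y'(s))\|^2$ is uniformly continuous in $s$. It is integrable by (8), so it tends to zero. Taking $y'$ stationary proves convergence to $\pi$. Finally, (8) makes $y^\zeta(s)$ 1-Lipschitz in $\zeta$, and a finite net gives (7). ∎

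The next lemma is deterministic and explains why $K$ appears. Put $\epsilon_t=\sqrt{\eta\beta}\,t^{-1/4}$ and fix $\tau>0$. For large $T$, let $t_0$ be the largest index with $\sum_{j=t_0}^{T-1}\epsilon_j^2\ge\tau$. Give each $t\in[t_0,T]$ a time and a phase:
$$s_t=\max\Big\{0,\ \tau-\sum_{j=t}^{T-1}\epsilon_j^2\Big\},\qquad u_t=-\sum_{j=t}^{T-1}\epsilon_j.$$
A superscript $T$ denotes the right-continuous step function on $[0,\tau]$ that takes the $t$-th value of a sequence at $s_t$.

For $\omega\ne0$ we have
$$\epsilon_te^{\mathrm i\omega u_t}=\frac{e^{\mathrm i\omega u_{t+1}}-e^{\mathrm i\omega u_t}}{\mathrm i\omega}+O(\epsilon_t^2).$$
By summation by parts, the partial sums of $\epsilon_t^2e^{\mathrm i\omega u_t}$ over the window are $O(\epsilon_{t_0})$. So for every matrix $X$, uniformly in $s\le\tau$,
$$\sum_{t:\ s_{t+1}\le s}\epsilon_t^2\,e^{-u_tJ}Xe^{u_tJ}\to s\overline X.\tag{9}$$

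**Lemma 4.** *Suppose that, along a sequence $T\to\infty$, we are given vectors on these windows with*
$$y_{t+1}=y_t-\epsilon_t^2e^{-u_tJ}\Gamma_0e^{u_tJ}y_t+(b_{t+1}-b_t)-\kappa_{t+1},$$
$$e^{u_tJ}y_t\in\mathbb R^d\times Q,\qquad\langle\kappa_t,y_t-\zeta\rangle\ge0\quad(\zeta\in K).$$
*Assume that $\max_t\|y_t\|+\sum_t\|\kappa_t\|\le C$, that $\|y_{t_0}\|\to R$ and $y_T\to z$, and that $b^T$ tends uniformly to a continuous $b$ with $b(0)=0$. Then $z=y(\tau)$ for a solution of (6) with input $b$ and $\|y(0)\|\le R$.*

*Proof.* Write $y^T=y^T(0)+f^T-k^T$, where $k^T$ sums the $\kappa_t$. By the theorems of Arzelà–Ascoli and Helly, we may pass to a subsequence on which $f^T$ converges uniformly to a continuous function, while $y^T$, $k^T$ and the running variation of $k^T$ converge pointwise. Denote the limits of $y^T$ and $k^T$ by $y$ and $k$.

*The limit lies in $K$.* Let $s\in(0,\tau)$ be a continuity point of the limiting variation. Given $\varepsilon>0$, there is an $h>0$ such that $\|y^T-y(s)\|\le\varepsilon$ on $[s,s+h]$ for large $T$. During this time the phases cross an interval whose length tends to infinity, in steps that tend to zero.

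The closure of $\{e^{uJ}\}$ is a compact group. Some bounded interval of phases has an $\varepsilon$-dense image in it, and hence so does each translate of that interval. Since $e^{u_tJ}y_t\in\mathbb R^d\times Q$ and $\varepsilon$ is arbitrary, $y(s)\in K$.

*The limit is continuous.* Fix $\zeta\in K$ and $s<s'$, and let $D$ be the oscillation of $f^T$ on $[s,s']$. The path $y^T-\zeta-(f^T-f^T(s))$ has increments $-\kappa_t$. By the hypothesis on $\kappa_t$, each increment raises its squared norm by at most $2D\|\kappa_t\|$. Therefore
$$\|y^T(s')-\zeta\|\le\|y^T(s)-\zeta\|+D+\sqrt{2CD}.\tag{10}$$
Apply (10) with $\zeta=y(s)$ at the dense set of times found above. It shows that $y$ is uniformly continuous on $(0,\tau]$, takes values in $K$, and is the uniform limit of $y^T$ on each $[h,\tau]$. With $s=0$ and $\zeta=0$, it gives $\|y(0+)\|\le R$.

*The limit solves (6).* Approximating $y$ by step functions and using (9), we see that the drift terms converge to $-\int\Gamma y$. Uniform convergence and bounded variation let $\int\langle y^T-\zeta,dk^T\rangle\ge0$ pass to the limit on compact subintervals of $(0,\tau]$. So $y$ solves (6) from $y(0+)$. ∎

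These lemmas give the main result.

**Theorem 1.** *Under (A1)–(A3), the following hold for each of the three proximal rules.*

1. *The vector $\Pi z_t$ converges to $\pi$ in law and in all moments. The law $\pi$ does not depend on $\eta$, $a$ or the starting point.*
2. *If $w\mapsto\varphi(Aw)$ is differentiable at $w_*$, then $\theta_t$ is almost surely eventually constant. Otherwise $\theta_t$ almost surely does not converge.*

*Proof.* Note that $x_t=\beta\epsilon_t^{-1}H^{1/2}e_t=O(t^{1/20})$ almost surely. For large $t$, projecting (1) onto $S$ gives
$$\mu_t-\mu_{t-1}=\epsilon_tMx_t-n_t.\tag{11}$$
By Lemma 2, the matrix on the left of (5) has inverse $\beta^{-1}\epsilon_t^2(H^{-1}+O(t^{-2/5}))$. Also $\epsilon_tt^{-2/5}=o(\epsilon_t^2)$. So (5) and (11) give
$$x_{t+1}=x_t-\epsilon_tM^\top\mu_t-\epsilon_t^2(L+M^\top M)x_t-\epsilon_tH^{-1/2}\delta_t+\epsilon_tM^\top n_t+o(\epsilon_t^2).$$
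This estimate is pathwise, so it accounts for the dependence of $H_t$ on $g_t$. Substituting it into (11) at time $t+1$, and expanding $e^{\epsilon_tJ}$ to second order, we obtain
$$z_{t+1}=e^{\epsilon_tJ}(I-\epsilon_t^2\Gamma_0)z_t-\epsilon_t\binom{H^{-1/2}\delta_t}{\epsilon_tMH^{-1/2}\delta_t}-\binom0{n_{t+1}}+O(\epsilon_t\|n_t\|)+o(\epsilon_t^2).\tag{12}$$

Fix $\tau$, and put $y_t=e^{-u_tJ}z_t$ and $\kappa_t=e^{-u_tJ}(0,n_t)$. Then $y_T=z_T$. Starting from $b_{t_0}=0$, let $b_t$ accumulate the rotated noise and error terms of (12). By (4), the recursion and the two constraints in Lemma 4 hold with probability tending to one.

Sum (2) over the window. Its martingale term has variance at most $C\sum_t\mathbb E\|e_t\|^2=O(\tau)$. Doob's inequality, (3) and (4) show that $\max_t\|z_t\|+\sum_t\|n_t\|$ is tight. In particular, the total of the errors in (12) tends to zero in probability.

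The noise terms are martingale differences of size $O(\epsilon_{t_0})$. Since $\Sigma(w_t)\to\Sigma$, (9) shows that their predictable covariation up to time $s$ tends to $sN$. A martingale with uniformly vanishing increments and this limiting covariation converges in law to $N^{1/2}B$ [21, Theorem 7.1.4]. Hence so does $b^T$.

Let $z$ be any subsequential limit in law of $z_T$. Pass to a further subsequence, use Skorokhod's representation theorem, and apply Lemma 4. We get $z=y^\zeta(\tau)$ for some $\zeta\in K$, depending on the outcome, with $\|\zeta\|\le R$. By Lemma 1 and Fatou's lemma, $\mathbb ER^2$ is bounded independently of $\tau$. Letting $\tau\to\infty$ in (7) shows that $\Pi z$ has law $\pi$. Moments converge by Lemma 1. The definitions of $K$, $\Gamma$ and $N$ do not involve $\eta$, $a$ or the starting point. This proves part 1.

For part 2, differentiability means that $A^\top Q=\{0\}$, that is, $M=0$. In that case (4) and (11) give $-\|n_t\|^2\ge0$, so $\mu_t=\mu_{t-1}$ eventually.

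Otherwise choose $h$ with $q=PAh\ne0$. Then $(0,q)$ lies in the range of $\Pi$, and $M^\top q\ne0$. The $x$-component of $e^{uJ}(0,q)$ is thus a nonzero trigonometric polynomial, so $(0,q)^\top N(0,q)>0$. For stationary $y$, the continuous semimartingale $\langle(0,q),y(s)\rangle$ therefore has quadratic variation $cs$. By the occupation time formula it spends no Lebesgue time at zero. So the limit law of $\langle h,A^\top\mu_t\rangle$ has no atom at zero, and Fatou's lemma gives $\mathbb P(A^\top\mu_t\to0)=0$. But if $\theta_t$ converged, then $A^\top\mu_t$ would tend to zero, because its averages do by Lemma 2. ∎

### 2.4 Diagonal Matrix Proximal Functions

From here on, $\varphi=\nu\|\cdot\|_1$ with $\nu>0$. Let $Z=\{i:v_{*,i}=0\}$ have $m\ge1$ elements, and assume that the rows $A_Z$ are linearly independent. Then $S=\mathbb R^Z$ and $\Pi=I$. Let $r_i=\nu-|\theta_{*,i}|>0$ for $i\in Z$. We compare proximal rules through
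$$\mathcal E=\lim_{t\to\infty}\mathbb E\|\theta_t-\theta_*\|^2.$$

Take a singular value decomposition $M=\sum_{j=1}^m\omega_jU_jY_j^\top$, and let $U_{ij}$ be coordinate $i$ of $U_j$. For a state $(x,\mu)$, define the complex amplitudes $c_j=\langle Y_j,x\rangle+\mathrm i\langle U_j,\mu\rangle$. Set
$$\gamma_j=\tfrac12(\omega_j^2+Y_j^\top LY_j),\qquad \sigma_j^2=\tfrac12Y_j^\top H^{-1/2}\Sigma H^{-1/2}Y_j,\qquad \lambda_j=\frac{\sigma_j^2}{2\gamma_j}.$$

**Proposition 1.** *The rotation $e^{uJ}$ multiplies $c_j$ by $e^{\mathrm i\omega_ju}$, and*
$$\mathcal E=\tfrac12\,\mathbb E_\pi\sum_j|c_j|^2=\frac\beta\eta\lim_{t\to\infty}\sqrt t\ \mathbb E\min_{A_Zw=0}\|w_t-w\|_H^2.\tag{13}$$
*If the $\omega_j$ are distinct, then the amplitudes of the limit process satisfy*
$$dc_j=-\gamma_jc_j\,ds+\sigma_j\,dB_j-dk_j\tag{14}$$
*with independent standard planar Brownian motions $B_j$.*

*Proof.* The first claim follows from the form of $J$. The set $K$ and the matrices $\Gamma,N$ are invariant under $e^{uJ}$, so the unique stationary law is invariant too. The real and imaginary parts of each $c_j$ thus have equal second moments, which gives (13).

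For distinct frequencies, averaging removes all blocks that join two amplitude planes, or that join one such plane to $\ker M$. Within a plane, it replaces a symmetric block by half its trace times the identity. This gives (14). ∎

By (13), $\mathcal E$ also measures how far the last iterate is from having the zero pattern of the solution. For the lasso with diagonal adaptation, the law of the amplitudes is explicit.

**Theorem 2.** *Let $A=I$, use Ada-SADMM$_{diag}$, and suppose that the numbers $(G_*)_{ii}$, $i\in Z$, are distinct. Then the pairs $(x_{t,i},\mu_{t,i})$, $i\in Z$, are asymptotically independent. Pair $i$ converges to $\mathcal N(0,\lambda_iI_2)$ conditioned on the centered disc of radius $r_i$, where*
$$\lambda_i=\frac{\beta\,\Sigma_{ii}}{2(\beta+\Lambda_{ii})}.$$
*Consequently,*
$$\mathcal E=\sum_{i\in Z}\left(\lambda_i-\frac{r_i^2/2}{e^{r_i^2/(2\lambda_i)}-1}\right)\ \ge\ \sum_{i\in Z}\frac{\lambda_ir_i^2}{4\lambda_i+r_i^2}.\tag{15}$$

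*Proof.* Here $U_i$ and $Y_i$ are coordinate vectors, and the frequencies $\omega_i=(G_*)_{ii}^{-1/4}$ are distinct. We have $\gamma_i=\omega_i^2(1+\Lambda_{ii}/\beta)/2$ and $\sigma_i^2=\omega_i^2\Sigma_{ii}/2$, which gives $\lambda_i$.

The set $Q$ is the product of the intervals $[\theta_{*,i}-\nu,\theta_{*,i}+\nu]$. Hence $K=\{|c_i|\le r_i,\ i\in Z\}$, and (14) splits into independent equations on discs. Each is a gradient diffusion with normal reflection, whose stationary density is proportional to $\exp(-\gamma_i|c_i|^2/\sigma_i^2)$. Integration in polar coordinates gives the equality in (15). The inequality follows from $e^q-1\ge q+q^2/2$. ∎

**Remark.** The off-diagonal entries of $\Sigma$ and $\Lambda$ do not enter this law. The density of $\mu_i$ is proportional to
$$e^{-u^2/(2\lambda_i)}\int_0^{\sqrt{r_i^2-u^2}}e^{-q^2/(2\lambda_i)}\,dq,\qquad |u|\le r_i.$$
Under weak regularization, meaning $r_i^2/\lambda_i\to0$, the law of $\mu_i/r_i$ tends to the semicircle law on $[-1,1]$.

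### 2.5 Full Matrix Proximal Functions

With a full matrix, each coordinate of the multiplier can carry many frequencies. We assume in this subsection that $\omega_1,\dots,\omega_m$ are linearly independent over $\mathbb Q$. Their squares are the eigenvalues of $A_ZG_*^{-1/2}A_Z^\top$, so the assumption holds for Lebesgue almost every $G_*$. The proofs below also apply to any other $H$ with rationally independent frequencies. Write $\rho_j=|c_j|$.

**Proposition 2.** *We have*
$$K=\Big\{\sum_j|U_{ij}|\,\rho_j\le r_i\ \text{ for all }i\in Z\Big\}.\tag{16}$$
*Let $F(\rho)$ be $C^2$ as a function of the amplitudes. Suppose that $\sum_j|U_{ij}|\,\partial_jF\ge0$ at every point of $K$ where constraint $i$ is tight. Then $\mathbb E_\pi\mathcal LF\ge0$, where*
$$\mathcal L=\sum_j\Big[\tfrac{\sigma_j^2}2\big(\partial_j^2+\rho_j^{-1}\partial_j\big)-\gamma_j\rho_j\partial_j\Big].$$

*Proof.* By Kronecker's theorem, the phases $(\omega_ju)_j$ are dense in the $m$-torus. Along an orbit, $\mu_i=\sum_jU_{ij}\operatorname{Im}(e^{\mathrm i\omega_ju}c_j)$ therefore has supremum and infimum $\pm\sum_j|U_{ij}|\rho_j$. This proves (16).

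Smoothness forces $\partial_jF=0$ where $\rho_j=0$. The hypothesis thus says that a small step along $-\nabla F$ stays in $K$, so $\langle\nabla F,dk\rangle\ge0$. Apply Itô's formula to the stationary solution of (14) and take expectations. ∎

In Theorem 2 each amplitude had its own constraint. In (16), the amplitudes must share the constraints, and this lowers the error when the vectors $U_j$ are spread out.

**Theorem 3.** *Under the assumptions of this subsection,*
$$\mathcal E\le\frac{\sqrt{3\lambda_{\max}}}2\cdot\frac{\sum_ir_i}{\min_j\|U_j\|_1}.\tag{17}$$
*If in addition $u=\min_{i,j}|U_{ij}|>0$, and $r=\max_ir_i$, then*
$$\mathcal E\le\frac{3r^2}{4mu^2}\cdot\frac{\gamma_{\max}}{\gamma_{\min}}\cdot\frac{\sigma_{\max}^2}{\sigma_{\min}^2}.\tag{18}$$

*Proof.* All expectations are under $\pi$. Take $F=\rho_j^3$ in Proposition 2. Since $\mathcal LF=\frac92\sigma_j^2\rho_j-3\gamma_j\rho_j^3$, we get $\mathbb E\rho_j^3\le3\lambda_j\mathbb E\rho_j$. By Cauchy–Schwarz, $\mathbb E\rho_j^2\le\sqrt{3\lambda_j}\,\mathbb E\rho_j$. Adding the constraints in (16) gives $\sum_j\|U_j\|_1\rho_j\le\sum_ir_i$. Together with (13), this proves (17).

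For (18), set
$$q=\sum_j\rho_j^2,\qquad \alpha=\frac{4r\gamma_{\max}}{3u\gamma_{\min}},\qquad F=\alpha\sum_j\rho_j^3-q^2.$$
When constraint $i$ is tight, $\sum_j|U_{ij}|\partial_jF\ge3\alpha uq-4qr_i\ge0$. So Proposition 2 applies. Direct computation gives
$$\mathcal LF\le\tfrac92\alpha\sigma_{\max}^2\sum_j\rho_j-3\alpha\gamma_{\min}\sum_j\rho_j^3-4m\sigma_{\min}^2q+4\gamma_{\max}q^2.$$
On $K$ we have $\sum_j\rho_j\le r/u$, and hence $q^2\le(r/u)\sum_j\rho_j^3$ by Cauchy–Schwarz. The second and fourth terms therefore have a nonpositive sum. It follows that
$$4m\sigma_{\min}^2\,\mathbb Eq\le\tfrac92\alpha\sigma_{\max}^2\,r/u.$$
Since $\mathcal E=\mathbb Eq/2$, this is (18). ∎

Suppose that the parameters $r_i,\gamma_j,\sigma_j$ are all of order one. The diagonal method on the lasso then has $\mathcal E$ of order $m$. Bound (17) is $O(\sqrt m)$ when all $\|U_j\|_1$ are of order $\sqrt m$, as they are for a typical orthogonal matrix. Bound (18) is $O(1)$ when all entries $|U_{ij}|$ are of order $m^{-1/2}$.

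## 3 Example

We compare the three methods analytically on one problem. Let $d$ be a power of two and $\mathcal W$ a Euclidean ball about $0$. Take
$$A=I,\qquad\beta=\nu=1,\qquad\ell(w,\xi)=\tfrac12\|w-\xi\|^2.$$
Fix $0<\varepsilon\le1/20$, and choose rationally independent numbers $\omega_1,\dots,\omega_d\in[1-\varepsilon,1]$. Let $\xi$ be bounded and centered, with covariance
$$\Sigma=U\operatorname{diag}(\omega_j^{-4})\,U^\top,$$
where $U$ is an orthogonal Hadamard matrix with entries $\pm d^{-1/2}$. Assumptions (A1)–(A3) hold, with $w_*=\theta_*=0$, $m=d$ and $r_i=1$.

For the full matrix method, $H=\Sigma^{1/2}$ and the frequencies are the $\omega_j$. We have $\gamma_j=\omega_j^2$ and $\sigma_j^2=\omega_j^{-2}/2$. So (18) gives $\mathcal E\le\frac34(1-\varepsilon)^{-4}<1$.

For SADMM and the diagonal method, $H$ is a multiple of the identity, because $\Sigma$ has a constant diagonal. Then $\Gamma$ is a multiple of the identity and $K$ is a product of unit discs. The coordinates may be dependent, but each solves the same planar equation as in Theorem 2. Hence (15) holds with $\lambda_i=\Sigma_{ii}/4\ge1/4$.

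| Method | $\lim_t\mathbb E\lVert\theta_t-\theta_*\rVert^2$ | $\lim_t\sqrt t\,\mathbb E\lVert w_t-w_*\rVert_H^2$ |
|---|---|---|
| SADMM | $\ge d/8$ | $\ge\eta d/8$ |
| Ada-SADMM$_{diag}$ | $\ge d/8$ | $\ge\eta d/8$ |
| Ada-SADMM$_{full}$ | $<1$ | $<\eta$ |

All three matrices $H$ lie between $I$ and $(1-\varepsilon)^{-2}I$. The leading terms of the diagonal and full matrix bounds in [7] agree up to a factor $1+O(\varepsilon)$. Nevertheless, the limiting errors differ by a factor of at least $d/8$, however small $\varepsilon$ is.

## 4 Conclusion

Under (A1)–(A3), the multiplier of Ada-SADMM converges exactly when the regularization term is differentiable at the solution. In the other case it keeps fluctuating, with a limit law that no choice of $\eta$ changes. The shape of the proximal matrix does change this law. Diagonal adaptation generically decouples the lasso multipliers, while a full matrix can keep their total mean square error bounded as the dimension grows.

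These limits are taken as $t\to\infty$ for a fixed problem. We prove no rate of approach to $\pi$, and the approach may be very slow when the frequencies are numerous or close together.

## References

1. R. Glowinski and A. Marroco. Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. *RAIRO Analyse Numérique*, 1975.
2. D. Gabay and B. Mercier. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Comput. Math. Appl.*, 1976.
3. J. Eckstein and D. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 1992.
4. H. Wang and A. Banerjee. Online alternating direction method. *ICML*, 2012.
5. H. Ouyang, N. He, L. Tran and A. Gray. Stochastic alternating direction method of multipliers. *ICML*, 2013.
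6. T. Suzuki. Dual averaging and proximal gradient descent for online alternating direction multiplier method. *ICML*, 2013.
7. P. Zhao, J. Yang, T. Zhang and P. Li. Adaptive stochastic alternating direction method of multipliers. arXiv:1312.4564, 2013.
8. J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
9. X. Zhou, H. Yuan, C. J. Li and Q. Sun. Stochastic modified equations for continuous limit of stochastic ADMM. arXiv:2003.03532, 2020.
10. C. J. Li. A general continuous-time formulation of stochastic ADMM and its variants. arXiv:2404.14358, 2024.
11. W. Deng, H. Song, H. Wang and J. Yang. Faster stochastic ADMM for nonsmooth composite convex optimization in Hilbert space. arXiv:2603.09447, 2026.
12. K. Liu, M. Chen, S. Xiong and Y. Xia. Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints. arXiv:2609.13925, 2026.
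13. J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.
14. D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.*, 2024.
15. B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
16. R. Khasminskii. On the principle of averaging for Itô's stochastic differential equations. *Kybernetika*, 1968.
17. G. Huang and S. Kuksin. Averaging and mixing for stochastic perturbations of linear conservative systems. *Russian Math. Surveys*, 2023.
18. A. Bensoussan and J. Turi. Degenerate Dirichlet problems related to the invariant measure of elasto-plastic oscillators. *Appl. Math. Optim.*, 2008.
19. H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.*, 1979.
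20. E. Cépa. Problème de Skorohod multivoque. *Ann. Probab.*, 1998.
21. S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
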